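# et-VSSA: The Exchange Rate Between Samples and Projections in Stochastic Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variable sample-size schemes draw many samples per step because projections are expensive. We determine how far samples can replace projections in monotone stochastic variational inequalities. Let the feasible set have diameter $D$ and the map be $L$-Lipschitz, with $L=\infty$ allowed. Suppose samples have second moment at most $G^2$ and can be drawn within distance $r$ of the feasible set. The best dimension-free accuracy with $M$ samples and $K$ projections is then of order

$$\frac{GD}{\sqrt M}+\min\left\{\frac{LD^2}{K},\ \frac{GD}{\sqrt K},\ \frac{GD}{K}+\frac{GD^2}{r\sqrt{MK}}\right\}.$$

(i) The lower bound holds for all $M,K,r$ and all randomized schemes, already for bilinear zero-sum games. (ii) The upper bound holds outside a window of radii, which is empty once $K$ exceeds a constant multiple of $\sqrt M\log M$. It rests on a new scheme, **et-VSSA**, whose sample sizes are exit times. (iii) Consequently, mini-batch extragradient is optimal when only feasible points can be sampled. A small tolerance opens a regime in which accuracy depends only on the product $MK$.

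## 1 INTRODUCTION

Let $X\subseteq\mathbb R^n$ be compact and convex, and let $F(x)=\mathbb E[F(x,\xi)]$ be monotone. We study the problem

$$\text{find }x^*\in X\text{ such that }\langle F(u),x^*-u\rangle\le0\quad\text{for all }u\in X.\tag{VI}$$

The error of a point $x\in X$ is $\operatorname{Gap}(x)\triangleq\sup_{u\in X}\langle F(u),x-u\rangle$. For a bilinear game this is the duality gap.

Following Shanbhag and Blanchet (2015), Jalilzadeh and Shanbhag (2016) asked how few projections are needed to make full use of $M$ samples. For smooth convex programs, their extragradient scheme **eg-VSSA** retains the canonical error $\mathcal O(M^{-1/2})$ with little more than $\sqrt M$ projections. Their trade-off analysis compares upper bounds for one scheme. It leaves open whether that many projections are necessary, and whether additional samples can buy a further reduction. We address both questions for (VI), the natural domain of extragradient methods.

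The answers depend on where samples can be drawn. A network simulator, for instance, may tolerate only a slight violation of the capacity constraints. We therefore allow sampling in $X_r\triangleq\{u:\operatorname{dist}(u,X)\le r\}$.

To exploit this tolerance we introduce an **e**xit-**t**ime variable sample-size scheme. Given $x_k\in X$ and a multiplier $w_k$, step $k$ is

$$\begin{aligned}
y_k&:=\Pi_X(x_k+w_k),\qquad b_k:=x_k+w_k-y_k,\qquad u_{k,0}:=x_k,\\
u_{k,j+1}&:=u_{k,j}-\tfrac1B\big(\lambda F(u_{k,j},\xi_{k,j})+b_k\big),\qquad 0\le j<N_k,\\
x_{k+1}&:=\Pi_X\!\left(\frac{\frac12(x_k+u_{k,N_k})+\beta h_kx_0}{1+\beta h_k}\right),\\
w_{k+1}&:=\Pi_{\mathbb B(2\lambda G)}\!\left(\frac{w_k+\frac1{2B}\sum_{j<N_k}(u_{k,j}-y_k)}{1+\beta h_k}\right).
\end{aligned}\tag{et-VSSA}$$

Here $\mathbb B(a)$ is the ball of radius $a$ about the origin, and $h_k\triangleq N_k/B$. The sample size $N_k$ is the first $j\ge1$ at which $\|u_{k,j}-x_k\|>r$, or $j=B$, or the allotted samples run out. Every sample is thus drawn in $X_r$, and each step uses two projections onto $X$.

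Earlier work falls into three groups.

(i) *Batching.* Stochastic extragradient rates are due to Juditsky, Nemirovski, and Tauvel (2011). Growing batches were studied by Iusem et al. (2017), and variants with one projection per step by Boţ et al. (2019) and Cui and Shanbhag (2019). For gap $\varepsilon$, the projection count of these schemes is of order $LD^2/\varepsilon$ at best, or $G^2D^2/\varepsilon^2$ for nonsmooth maps.

(ii) *Other ways of saving projections.* Mahdavi et al. (2012) use a functional description of $X$. For nonsmooth minimization, Thekumparampil et al. (2020) need only $\mathcal O(GD/\varepsilon)$ projections, given samples in a ball enclosing $X$; see also Asi et al. (2021). These methods accelerate a Moreau envelope, which requires an objective function. Mirror-prox sliding (Lan and Ouyang 2021), applied to a quadratic penalty, also separates the two counts for (VI), but does not confine the samples to a prescribed $X_r$.

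(iii) *Lower bounds.* The classical bounds count evaluations of the map (Nemirovski and Yudin 1983; Ouyang and Xu 2021). So does the conflict between deterministic and stochastic rates found by Lee and Kim (2026). Recent bounds on access to the set concern sparse projections (Garber 2026), online learning by linear optimization (Aggarwal 2026), and deterministic nonconvex optimization (arXiv:2612.32206). We know of no earlier bound for (VI) that couples samples and exact projections.

Our contributions are as follows.

(i) *Error and projection bounds.* Section 2 analyzes **et-VSSA**. The usual comparison with a fixed solution bounds the number of exits by order $D^2/r^2$, however many samples are drawn. We compare instead with a slowly moving noiseless path, and the resulting count decreases as the sampling budget grows.

(ii) *Lower bounds.* Section 3 constructs two bilinear games. In one, only projections make progress. In the other, samples can replace projections, but only at the rate that **et-VSSA** achieves.

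(iii) *Trade-offs.* Section 4 derives the minimax accuracy. In particular, the canonical rate requires order $1+\min\{M,\ LD\sqrt M/G,\ \sqrt M+D^2/r^2\}$ projections, and this is sharp for every $r$.

## 2 ERROR AND PROJECTION BOUNDS

The following assumption is in force throughout.

**Assumption 1**

(a) The set $X$ is compact and convex with diameter at most $D$. A point $x_0\in X$ is given, and $0\le r\le D$.

(b) The map $F$ is monotone and $L$-Lipschitz on $X_r$, where $L\in(0,\infty]$.

(c) A request at $u\in X_r$ returns $F(u,\xi)$ for a fresh independent $\xi$. This map is jointly measurable, with $\mathbb E[F(u,\xi)]=F(u)$ and $\mathbb E\|F(u,\xi)\|^2\le G^2$.

In this section $r>0$, and Lipschitz continuity is not used. Fix an integer $B\ge1$. An *epoch* with parameters $(\lambda,\beta,T)$, where $T\ge1$ is an integer, runs **et-VSSA** for exactly $BT$ samples. Hence $\sum_kh_k=T$. Every epoch will satisfy

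$$0<\lambda G\le\min\{r\sqrt B,\ D/2\},\qquad 0\le\beta\le r/(2048D).\tag{1}$$

The state $p=(x,w)$ lies in $Z\triangleq X\times\mathbb B(2\lambda G)$. Put $p_0\triangleq(x_0,0)$. By (1), $\operatorname{diam}(Z)^2\le5D^2$, and every point of $Z$ is within $2D$ of $p_0$.

Within a step we drop the index $k$, sum over $0\le j<N$, and write

$$q_j\triangleq(u_j,b),\quad V_j\triangleq\big(\lambda F(u_j,\xi_j)+b,\ y-u_j\big),\quad\Delta\triangleq\frac1B\sum_jV_j,\quad Q\triangleq\sum_j\|u_{j+1}-u_j\|^2.$$

The first component of $\Delta$ is $\Delta_1=x-u_N$, and the update reads

$$p^+=\Pi_Z\!\left(p_0+\frac{p-\Delta/2-p_0}{1+\beta h}\right).\tag{2}$$

Let $\epsilon_j\triangleq F(u_j,\xi_j)-F(u_j)$. Note that $b$ belongs to the normal cone $\mathcal N_X(y)$.

**Lemma 1** Every step satisfies

$$\frac2B\sum_j\langle p-q_j,V_j\rangle\ge\|\Delta\|^2+h\|y-x\|^2-Q-hr^2.\tag{3}$$

Over an epoch, $\mathbb E\sum_kQ_k\le9Tr^2$.

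*Proof.* The first components contribute

$$2\sum_j\langle u_j-x,u_{j+1}-u_j\rangle=\|\Delta_1\|^2-Q$$

to the left side of (3). Since $w-b=y-x$, the second components contribute

$$2\langle y-x,\Delta_2\rangle=\frac{\|\Delta_2\|^2}{h}+h\|y-x\|^2-\frac{\|\Delta_2-h(y-x)\|^2}{h}.$$

Now $h\le1$ and $\|\Delta_2-h(y-x)\|=\|\frac1B\sum_j(x-u_j)\|\le hr$. This gives (3).

Next, $\|b\|=\operatorname{dist}(x+w,X)\le\|w\|\le2\lambda G$. Each of the $BT$ samples therefore adds at most $9\lambda^2G^2/B^2\le9r^2/B$ to $\mathbb E\sum_kQ_k$. ∎

**Lemma 2** Consider an epoch with $\beta=0$, started anywhere in $Z$, and let $\bar y\triangleq\frac1T\sum_kh_ky_k\in X$. Then

$$\mathbb E[\operatorname{Gap}(\bar y)]\le\frac{5(D^2+r^2T)}{\lambda T}+\frac{GD}{\sqrt{BT}}.\tag{4}$$

*Proof.* For $u\in X$, put $q=(u,-\lambda F(u))\in Z$. By (2),

$$\|p^+-q\|^2\le\|p-q\|^2-\langle p-q,\Delta\rangle+\tfrac14\|\Delta\|^2.$$

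Combining this with (3) yields

$$\frac1B\sum_j\langle q_j-q,V_j\rangle\le\|p-q\|^2-\|p^+-q\|^2+\tfrac12(Q+hr^2).$$

Monotonicity and $b\in\mathcal N_X(y)$ give

$$\begin{aligned}\langle q_j-q,V_j\rangle&=\lambda\langle F(u_j)+\epsilon_j,u_j-u\rangle+\langle b,y-u\rangle+\lambda\langle F(u),y-u_j\rangle\\&\ge\lambda\langle F(u),y-u\rangle+\lambda\langle\epsilon_j,u_j-u\rangle.\end{aligned}$$

Summing over the epoch and taking the supremum over $u$, we obtain

$$\lambda T\operatorname{Gap}(\bar y)\le5D^2+\frac12\sum_kQ_k+\frac{Tr^2}2+\frac\lambda B\Big(D\Big\|\sum_{k,j}\epsilon_{k,j}\Big\|+\sum_{k,j}\langle\epsilon_{k,j},x_0-u_{k,j}\rangle\Big).$$

In the order drawn, the $\epsilon_{k,j}$ are $BT$ martingale differences. The last sum therefore has mean zero, and the norm has mean at most $G\sqrt{BT}$. Lemma 1 completes the proof. ∎

It remains to count the steps. For this we build a reference path, which is used only in the analysis. We need two standard facts. The sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other (Rockafellar 1970). If $\mathcal A$ is maximal monotone, then $R=I-(I+\mathcal A)^{-1}$ is defined everywhere (Minty 1962) and satisfies

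$$R(p)\in\mathcal A(p-R(p)),\qquad\langle R(p)-R(p'),p-p'\rangle\ge\|R(p)-R(p')\|^2.\tag{5}$$

Extend $F^{-1}$ to a maximal monotone operator, add $\mathcal N_{\mathbb B(2G)}$, and invert. Since $\|F\|\le G$ on $X_r$, the result is a maximal monotone extension $\tilde F$ of $F$ with values in $\mathbb B(2G)$. The primal-dual operator

$$\mathcal A_\lambda(u,b)\triangleq\big(\lambda\tilde F(u)+b,\ \mathcal N_X^{-1}(b)-u\big)$$

is maximal monotone, being a product of such operators plus a skew linear map. Let $R$ be associated with $\mathcal A_\lambda$ as in (5). Observe that

$$V_j-(\lambda\epsilon_j,0)\in\mathcal A_\lambda(q_j).\tag{6}$$

The reference path uses the same random step lengths $h$ as the scheme:

$$\bar p^+=p_0+\frac{\bar p-hR(\bar p)/2-p_0}{1+\beta h}.\tag{7}$$

**Lemma 3** Suppose $\|R(\bar p)\|\le r/64$ at the start of an epoch. Then $\|R(\bar p)\|\le r/16$ and $\operatorname{dist}(\bar p,Z)\le r/8$ throughout the epoch. If $\beta T=12$, then $\|R(\bar p)\|\le r/128$ at its end.

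*Proof.* If $(A_1,A_2)\in\mathcal A_\lambda(u,b)$, then $(u+A_2,b-A_1)\in Z$. By (5), it follows that

$$\operatorname{dist}(\bar p,Z)\le2\|R(\bar p)\|,\qquad\|\bar p-p_0\|\le2D+2\|R(\bar p)\|.$$

Put $v=r/64$ and $U=R(\bar p)+2\beta(\bar p-p_0)$. Condition (1) gives $4\beta D\le v/8$ and $4\beta\le1/2$. Hence

$$\|U\|\le\tfrac32\|R(\bar p)\|+v/8,\qquad\|R(\bar p)\|\le2\|U\|+v/4.\tag{8}$$

Let $c=1/(1+\beta h)$ and $\Gamma=R(\bar p^+)-R(\bar p)$. From (7), $\bar p^+-\bar p=-chU/2$, so $U^+=cU+\Gamma$. By (5) and $h\le1$, we have $\langle\Gamma,cU\rangle\le-2\|\Gamma\|^2$. Therefore $\|U^+\|\le c\|U\|$.

Initially $\|U\|\le13v/8$, so (8) gives $\|R(\bar p)\|\le4v$ throughout. If $\beta T=12$, then $\prod_k(1+\beta h_k)\ge13$. At the end of the epoch we then have $\|U\|\le v/8$ and $\|R(\bar p)\|\le v/2$. ∎

Call a step an *exit* if $\|u_N-x\|>r$. The next lemma charges exits to the discrepancy $d\triangleq p-\bar p$.

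**Lemma 4** Suppose the initial reference point of an epoch is determined by earlier samples and satisfies the hypothesis of Lemma 3. If $n_{\rm ex}$ is the number of exits in the epoch, then

$$(1+\beta T)^2\,\mathbb E\|d_{\rm end}\|^2+\frac{r^2}{16}\mathbb E[n_{\rm ex}]\le\mathbb E\|d_{\rm start}\|^2+6(1+\beta T)^2Tr^2.\tag{9}$$

*Proof.* Fix a step. Write $\bar V=R(\bar p)$, $\bar q=\bar p-\bar V=(\bar u,\bar b)$, and $\varrho=r/16$. By Lemma 3, $\|\bar V\|\le\varrho$. Put

$$Y=\Delta-h\bar V=\frac1B\sum_j(V_j-\bar V),\qquad\zeta=\frac\lambda B\sum_j\langle\epsilon_j,u_j-\bar u\rangle.$$

Since $d=(p-q_j)+(q_j-\bar q)-\bar V$ for every $j$,

$$\langle d,Y\rangle=\frac1B\sum_j\langle p-q_j,V_j\rangle-\frac1B\sum_j\langle p-q_j,\bar V\rangle+\frac1B\sum_j\langle q_j-\bar q,V_j-\bar V\rangle-\langle\bar V,Y\rangle.$$

The first term is bounded by (3). The second is at least $-h\varrho(r+\|y-x\|)$. The third is at least $\zeta$, by (5), (6) and the monotonicity of $\mathcal A_\lambda$. The fourth is at least $-\varrho\|\Delta\|$. Using $\|y-x\|^2-2\varrho\|y-x\|\ge-\varrho^2$, we get

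$$2\langle d,Y\rangle\ge\|\Delta\|^2-2\varrho\|\Delta\|-Q-h(r+\varrho)^2+2\zeta.$$

We also have $\|Y\|\le\|\Delta\|+\varrho$ and $\frac32\varrho\|\Delta\|\le\frac18\|\Delta\|^2+\frac92\varrho^2$. It follows that

$$\|d-Y/2\|^2\le\|d\|^2-\tfrac18\|\Delta\|^2+5\varrho^2+\tfrac12Q+hr^2-\zeta.\tag{10}$$

For any points $a,a'$, the obtuse-angle property of the projection gives

$$\langle a-\Pi_Z(a),\Pi_Z(a)-a'\rangle\ge-\|a-\Pi_Z(a)\|\operatorname{dist}(a',Z).$$

Hence $\|\Pi_Z(a)-a'\|^2\le\|a-a'\|^2+\operatorname{dist}(a',Z)^2$. Apply this to (2) and (7), where $\operatorname{dist}(\bar p^+,Z)\le2\varrho$. This gives $(1+\beta h)^2\|d^+\|^2\le\|d-Y/2\|^2+5\varrho^2$. Since $10\varrho^2\le r^2/16$, inequality (10) yields

$$(1+\beta h)^2\|d^+\|^2\le\|d\|^2+\Big(\frac{r^2}{16}-\frac{\|\Delta\|^2}8\Big)+\frac Q2+hr^2-\zeta.\tag{11}$$

At an exit, $\|\Delta\|>r$, so the bracket is at most $-r^2/16$. Every other step either uses $B$ samples or ends the epoch. There are at most $T$ such steps, and for each the bracket is at most $r^2/16$.

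Let $t$ be the sum of the earlier $h_k$ in the epoch, and multiply (11) by $(1+\beta t)^2\in[1,(1+\beta T)^2]$. Since $1+\beta(t+h)\le(1+\beta t)(1+\beta h)$, the discrepancy terms telescope. The quantities $t$, $\bar u$ and $u_j$ are bounded and are determined before $\xi_j$ is drawn. The weighted sum of the $\zeta$ therefore has mean zero. Lemma 1 and $\frac1{16}+\frac92+1\le6$ give (9). ∎

Lemma 3 needs a reference point with small residual. Such a point is available when $\lambda$ is small, so we raise $\lambda$ gradually. Let

$$\lambda_*\triangleq\min\{r\sqrt B,D/2\}/G,\qquad T_0\triangleq\lceil24576\,D/r\rceil.$$

Let $m$ be the least nonnegative integer with $2^{-m}\lambda_*G\le r/64$. Then $m\le\log_2(64D/r)$.

The complete scheme starts at $p_0$. For $i=0,\dots,m-1$, it runs a warm-up epoch with parameters $(2^{i-m}\lambda_*,\,12/T_0,\,T_0)$ and then doubles $w$. It finishes with an epoch $(\lambda_*,0,T)$ and returns that epoch's average $\bar y$. All these epochs satisfy (1).

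**Theorem 1 (Error and projection count)** The complete **et-VSSA** scheme draws $B(T+mT_0)$ samples, all in $X_r$. Its output satisfies (4) with $\lambda=\lambda_*$. Its expected number of steps is at most

$$97\,T+18000\,(m+1)T_0.$$

*Proof.* Only the step count remains to be shown. In the first epoch, $\bar V=(\lambda F(x_0),0)$ belongs to $\mathcal A_\lambda(p_0)$. Start the reference at $\bar p=p_0+\bar V$. Then $R(\bar p)=\bar V$ and $\|d\|=\|\bar V\|\le r/64$.

At the end of a warm-up epoch, write $R(\bar p)=\bar V=(\bar V_1,\bar V_2)$ and $\bar p-\bar V=(\bar u,\bar b)$. Lemma 3 gives $\|\bar V\|\le r/128$. Since $\mathcal N_X^{-1}(2\bar b)=\mathcal N_X^{-1}(\bar b)$,

$$(2\bar V_1,\bar V_2)\in\mathcal A_{2\lambda}(\bar u,2\bar b).$$

Restart the reference at $(\bar u,2\bar b)+(2\bar V_1,\bar V_2)$. Its residual for $\mathcal A_{2\lambda}$ is $(2\bar V_1,\bar V_2)$, which has norm at most $r/64$. Lemmas 3 and 4 therefore apply to the next epoch. After $w$ is doubled, the new discrepancy has norm at most $2\|d_{\rm end}\|+4\|\bar V\|$.

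Let $a_i=\mathbb E\|d_{\rm start}\|^2$ in epoch $i$. By (9),

$$a_{i+1}\le8\big(a_i/169+6T_0r^2\big)+r^2,$$

so $a_i\le52T_0r^2$ by induction. Applying (9) again, each warm-up epoch has at most $T_0+16(52+6\cdot169)T_0$ expected steps. The final epoch has at most $T+16(52T_0+6T)$. Adding these bounds proves the claim. ∎

**Remark 1** The operator $\mathcal A_\lambda$ is the monotone-plus-skew operator of Briceño-Arias and Combettes (2011). Update (2) draws on hybrid extragradient and projective splitting methods (Solodov and Svaiter 1999; Eckstein and Svaiter 2008). Anchoring to $p_0$ goes back to Halpern (1967). The new ingredients are the exit-time sample sizes and the count in Lemma 4. No constant has been optimized.

## 3 LOWER BOUNDS

An *$(M,K)$-scheme*, for integers $M,K\ge1$, is any measurable randomized procedure that makes at most $M$ sample requests and $K$ exact projections. It knows $n,G,D,L,r$ and $x_0$, and chooses its query points adaptively anywhere in $\mathbb R^n$. A sample request outside $X_r$ is counted and refused, so a scheme may probe for feasibility. We take a scheme to be defined, and to respect its budgets, on every history.

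Let $\varepsilon^*(M,K,r)$ be the infimum of all $\varepsilon$ for which some $(M,K)$-scheme returns a point of $X$ with gap at most $\varepsilon$, with probability at least $3/4$, on every instance of Assumption 1 in every dimension. With the convention $1/0=\infty$, define

$$\mathcal R(M,K,r)\triangleq\frac{GD}{\sqrt M}+\min\left\{\frac{LD^2}K,\ \frac{GD}{\sqrt K},\ \frac{GD}K+\frac{GD^2}{r\sqrt{MK}}\right\}.$$

The construction uses the classical chain matrix (see Ouyang and Xu 2021), random rotations (Woodworth and Srebro 2016), and noise that usually withholds the next coordinate (Arjevani et al. 2023). Vertices given by partial sums also appear in Garber (2026). Here the set is designed so that a scheme can move only $\mathcal O(r)$ along a newly learned direction until it projects again.

Assume $K\le M$ until the proof of Theorem 2.

**The set.** Let $J=8K+10$ and $\delta=D/\sqrt{18J}$. Take an orthogonal matrix $O$ of order $J(\nu+2)$, where $\nu$ is chosen later. For each $l\le J$, it supplies columns $e_l$ and $g_l$, and $\nu$ further columns spanning a subspace $H_l$. Define

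$$v_k=2\delta\sum_{l<k}(e_l+g_l)+\delta(e_k+g_k),\qquad C_k=v_k+\{a\in H_k:\|a\|\le\delta(1-k/J)\}.$$

Put $\Lambda_k=\operatorname{conv}(C_1\cup\dots\cup C_k)$, $X=\Lambda_J\times\Lambda_J$ and $x_0=(v_1,v_1)$.

Write $t(w)=(\langle e_l,w\rangle)_{l\le J}$. For $w\in\Lambda_J$,

$$2\delta\ge t_1(w)\ge\dots\ge t_J(w)\ge0,\qquad\langle g_l,w\rangle=t_l(w).\tag{12}$$

Squared norms and squared distances in $\Lambda_J$ are at most $8J\delta^2+4\delta^2\le D^2/2$. Thus $X$ has diameter at most $D$ and lies in $\mathbb B(D)$.

**The games.** For $I\subseteq\{1,\dots,J-1\}$, define the skew matrix $S$ by

$$(St)_l=t_{l+1}\mathbf 1\{l\in I\}-t_{l-1}\mathbf 1\{l-1\in I\}.$$

In Game A, $I$ contains all the indices. In Game B, it contains only the odd ones. The payoff is $\alpha\,t(x)^TS\,t(y)$, minimized in $x$ and maximized in $y$. With $E=[e_1,\dots,e_J]$, the associated map is

$$F(x,y)=\alpha\big(ESt(y),\ ESt(x)\big).$$

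It is skew linear, hence monotone, and it is $2\alpha$-Lipschitz.

**The samples.** Put

$$\pi=\frac K{4M},\qquad\pi'=\frac1{8M},\qquad\rho=\max\{r,\delta\sqrt\pi\},\qquad\tau=\delta\sqrt{\frac{\pi'}{4J}}\le\frac\rho2.$$

For a vector $w$, let $c=St(w)$ and define probabilities $\pi_l$ as follows.

- In Game A, let $\iota$ be the first index with $t_\iota(w)\le2\rho$, or $J$ if there is none. Set $\pi_l=1$ for $l\le\iota$. For $l>\iota$, set $\pi_l=\pi$ if $|c_l|>2\tau$, and $\pi_l=\pi'$ otherwise.
- In Game B, set $\pi_l=1$ if $|c_l|>2\tau$, and $\pi_l=\pi'$ otherwise.

With $\xi$ uniform on $[0,1]$, an unbiased sample is given by

$$\Psi(w,\xi)=\sum_l\frac{c_l}{\pi_l}\mathbf 1\{\xi\le\pi_l\}\,e_l,\qquad F((x,y),\xi)=\alpha\big(\Psi(y,\xi),\Psi(x,\xi)\big).$$

**Lemma 5** Let $\alpha=\min\{L/2,\ G\sqrt\pi/(17\rho)\}$ in Game A and $\alpha=\min\{L/2,\ G/(3D)\}$ in Game B. Then Assumption 1 holds, and $\operatorname{Gap}\ge4\alpha\delta^2$ on $\Lambda_{J-2}\times\Lambda_{J-2}$.

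*Proof.* We have $\mathbb E\|\Psi(w,\xi)\|^2=\sum_lc_l^2/\pi_l$. The terms with $\pi_l=\pi'$ contribute at most $4J\tau^2/\pi'=\delta^2$.

In Game B, $S$ is an isometry. The second moment on $X_r$ is therefore at most $\alpha^2(4D^2+2\delta^2)\le G^2$.

In Game A, let $w$ be within $r$ of $w^\circ\in\Lambda_J$, and put $t^\circ=t(w^\circ)$. By (12) and telescoping,

$$\|St^\circ\|_1\le6\delta,\qquad\sum_{l>\iota}|(St^\circ)_l|\le2t^\circ_\iota.$$

If $\iota<J$, then $t_\iota^\circ\le3\rho$. Since $\|S\|\le2$, we obtain $\|c\|\le6\delta+2r\le8\rho/\sqrt\pi$ and $\|(c_l)_{l>\iota}\|\le8\rho$. Thus $\mathbb E\|\Psi\|^2\le129\rho^2/\pi$, and the second moment of a sample is at most $258\alpha^2\rho^2/\pi\le G^2$.

In both games, for $k\le J-2$,

$$t(v_k)^TS\,t(v_J)=2\delta\sum_{l\in I}\big(t_l(v_k)-t_{l+1}(v_k)\big)=2\delta^2\,|I\cap\{k-1,k\}|\ge2\delta^2.$$

Test the gap at $u=(v_J,v_J)$. Since $\langle F(u),u\rangle=0$, the bound follows by linearity. ∎

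At an even *level* $k$, call the following columns of $O$ *visible*: $e_l$ for $l\le k+2$, and $g_l$ and the columns spanning $H_l$ for $l\le k$. The other columns are *hidden*.

Put $\theta=\min\{\tau/(4D),\,1/(6J^2)\}$. A vector $w$ is *typical at level $k$* if there is $a\ge0$ such that

- $|\langle f,w\rangle|\le\theta a$ for every hidden column $f$ of the form $e_l$ or $g_l$, and
- $\big|\|\Pi_{H_l}w\|-a\big|\le\theta a$ for every $l>k$.

A pair is typical if both of its components are. Let $\Psi^j$ denote $\Psi$ computed with $e_l$ replaced by zero for all $l>j$.

**Lemma 6** Let $k\le J-8$ be even, and let $w$ be typical at level $k$.

(a) $\Pi_{\Lambda_J}(w)=\Pi_{\Lambda_{k+4}}(w)$.

(b) Suppose $\operatorname{dist}(w,\Lambda_J)\le r$. In both games, $\Psi(w,\xi)=\Psi^{k+6}(w,\xi)$ if $\xi>\pi'$, and $\Psi(w,\xi)=\Psi^{k+2}(w,\xi)$ if $\xi>\pi$.

*Proof.* (a) Put $j=k+4$ and take $i>j$. The vector $v_i-v_j$ involves only hidden columns, with coefficients summing to at most $4J\delta$. The radius of $C_j$ exceeds that of $C_i$ by at least $\delta/J$. Hence

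$$\max_{C_i}\langle w,\cdot\rangle-\max_{C_j}\langle w,\cdot\rangle\le\delta a\,(4J\theta+2\theta-1/J)\le0.\tag{13}$$

Let $y\in C_i$, and let $y'$ maximize $\langle w,\cdot\rangle$ over $C_j$. If $x\in C_l$ with $l<j$, then $\langle x,y-y'\rangle=0$. If $x\in C_j$, then

$$\langle x,y-y'\rangle\ge\langle v_j,v_i-v_j\rangle-\delta^2=\delta^2.$$

Thus $\langle x,y-y'\rangle\ge0$ on $\Lambda_j$. For $x=\Pi_{\Lambda_j}(w)$, this and (13) give

$$\langle w-x,y-x\rangle=\langle w-x,y'-x\rangle+\langle w,y-y'\rangle-\langle x,y-y'\rangle\le0.$$

The same inequality holds for $y\in\Lambda_j$, and hence for all $y\in\Lambda_J$. So $x=\Pi_{\Lambda_J}(w)$.

(b) Typicality gives $a\le2\|w\|\le4D$. Every hidden $e_l$- or $g_l$-coordinate of $w$ therefore has magnitude at most $\tau$.

In Game B, $S$ couples the indices in pairs $(1,2),(3,4),\dots$. Since $k$ is even, $c_l$ depends only on visible coordinates when $l\le k+2$. When $l>k+2$, we have $|c_l|\le\tau$ before and after either truncation. These terms are dropped whenever $\xi>\pi'$, which proves both claims.

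In Game A, (12) gives $|\langle e_{k+1}-g_{k+1},w\rangle|\le\sqrt2\,r$. Since $g_{k+1}$ is hidden, $t_{k+1}(w)\le\sqrt2\,r+\tau\le2\rho$. Hence $\iota\le k+1$, and neither truncation changes $\iota$.

If $\xi>\pi$, only terms with $l\le\iota$ survive, and these depend on $t_1,\dots,t_{k+2}$. If $\xi>\pi'$, terms with $l\ge k+4$ are dropped, because $|c_l|\le2\tau$ before and after truncation. The remaining terms depend on $t_1,\dots,t_{k+4}$. ∎

**Theorem 2 (Lower bound)** There is a universal $c>0$ such that $\varepsilon^*(M,K,r)\ge c\,\mathcal R(M,K,r)$ for all $M,K\ge1$, $r\in[0,D]$ and $L\in(0,\infty]$.

*Proof.* The term $GD/\sqrt M$ is classical. Take $X=[-D/2,D/2]$ and $F\equiv\pm\gamma G$, where $\gamma=1/(4\sqrt M)$, with samples in $\{-G,G\}$. The two laws of $M$ samples have relative entropy at most $3M\gamma^2=3/16$, and hence total variation distance below $1/3$. For one of the two signs, the output then has gap at least $\gamma GD/2$ with probability at least $1/3$.

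This proves the theorem when $K>M$. Now let $K\le M$, fix one of the two games, and draw $O$ from Haar measure.

By a union bound and Markov's inequality, the following event has probability at least $5/8$: all of $\xi_1,\dots,\xi_M$ exceed $\pi'$, and at most $K$ of them are at most $\pi$. Fix such values and the internal randomness of the scheme.

For each pattern $\omega\in\{\text{accept},\text{refuse}\}^M$, define a simulated run that starts at level $2$. At level $k$ it answers queries as follows.

- A projection is taken onto $\Lambda_{k+4}\times\Lambda_{k+4}$, and the level rises by $4$.
- The $i$th sample request is refused if $\omega_i$ says so. Otherwise, if $\xi_i>\pi$, it is answered using $\Psi^{k+2}$. If $\xi_i\le\pi$, it is answered using $\Psi^{k+6}$ and the level rises by $4$.

Treat the output as one last projection query. All queries are then made at levels at most $2+8K=J-8$.

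While the level is at most $k$, the simulated history is a function of the columns visible at level $k$. These columns therefore determine whether a given query is made at level $k$ and, if so, its location.

Conditionally on the visible columns, the hidden ones form a uniformly random orthonormal basis of the orthogonal complement. The hidden coordinates of each component of the query are thus distributed as a nonnegative random multiple of a standard Gaussian vector. That component is typical if the Gaussian's $e_l$- and $g_l$-coordinates have magnitude at most $\theta\sqrt\nu$ and its $H_l$-blocks have norms within $\theta\sqrt\nu$ of $\sqrt\nu$. By the Gaussian and chi-square tail bounds, this fails with probability at most $6Je^{-\theta^2\nu/2}$.

Choose $\nu$ so large that

$$2^M(M+K+1)\cdot J\cdot2\cdot6Je^{-\theta^2\nu/2}\le1/8.$$

A value polynomial in $M$ suffices. A union bound over patterns, queries, levels and components shows that, with probability at least $7/8$, every query of every simulated run is typical.

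On that event, let $\omega$ be the acceptance pattern of the true run. By Lemma 6 and induction, the true and simulated runs coincide. A feasible output equals its own projection, so it lies in $\Lambda_{J-4}\times\Lambda_{J-4}$. By Lemma 5, its gap is at least $4\alpha\delta^2$.

The output is therefore infeasible or has gap at least $4\alpha\delta^2$ with overall probability at least $35/64$. The same holds for some fixed $O$. Since $\delta^2$ is of order $D^2/K$, Games A and B give lower bounds of order

$$\min\left\{\frac{LD^2}K,\frac{GD}{\sqrt K},\frac{GD^2}{r\sqrt{MK}}\right\}\qquad\text{and}\qquad\min\left\{\frac{LD^2}K,\frac{GD}K\right\},$$

respectively. The sum of these two quantities and $GD/\sqrt M$ is at least $\mathcal R$. ∎

## 4 INSIGHTS AND TRADE-OFFS

We first combine the two preceding sections.

**Theorem 3 (Minimax accuracy)** There are universal positive constants $c,C,C_0$ such that

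$$c\,\mathcal R(M,K,r)\le\varepsilon^*(M,K,r)\le C\,\mathcal R(M,K,r)$$

whenever $r\le D/\sqrt M$ or $r\ge C_0D\log(2K)/K$. In particular, this holds for every $r\in[0,D]$ if $K\ge C_0\sqrt M\log(2K)$.

*Proof.* The lower bound is Theorem 2. For the upper bound we use the following result of Juditsky, Nemirovski, and Tauvel (2011). Suppose $F$ is monotone, $\|F(x)-F(y)\|\le L'\|x-y\|+H$ on $X$, and an unbiased oracle has variance at most $\sigma^2$. Then $k$ extragradient steps with a suitable constant steplength, followed by averaging, give expected gap

$$\mathcal O\big(L'D^2/k+(H+\sigma)D/\sqrt k\big).$$

All oracle calls are made in $X$. The last half-step does not affect the output, so $2k-1$ calls and projections suffice.

Take $k=\lceil\min\{K,M\}/2\rceil$. If $K>M$, the choice $(L',H,\sigma)=(0,2G,G)$ gives error $\mathcal O(GD/\sqrt M)$. If $K\le M$, we may also take $(L',H)=(L,0)$ with batches of size $\lfloor M/(2k-1)\rfloor$. By Markov's inequality, for every $r$,

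$$\varepsilon^*=\mathcal O\left(\frac{GD}{\sqrt M}+\min\left\{\frac{LD^2}K,\frac{GD}{\sqrt K}\right\}\right).\tag{14}$$

This is $\mathcal O(\mathcal R)$ if $r\le D/\sqrt M$, or $K>M$, or $K$ is below a universal constant.

In the remaining case, $K\le M$ is large and $r'\triangleq\min\{r,D/\sqrt K\}\ge C_0D\log(2K)/K$. Run **et-VSSA** with radius $r'$ and with

$$T=\lfloor K/1600\rfloor,\qquad B=\lfloor M/(2T)\rfloor.$$

We have $(m+1)T_0=\mathcal O(K/C_0)$. For $C_0$ large enough, it follows that $18000(m+1)T_0\le3T$.

By Theorem 1, the scheme uses at most $2BT\le M$ samples, and at most $200T\le K/8$ projections in expectation. Since $r'^2T\le D^2$, its expected gap is at most

$$\frac{10GD^2}{r'T\sqrt B}+\frac{20GD}T+\frac{GD}{\sqrt{BT}}=\mathcal O\left(\frac{GD^2}{r\sqrt{MK}}+\frac{GD}K+\frac{GD}{\sqrt M}\right).$$

Abort the run if it needs more than $K$ projections. By Markov's inequality, with probability at least $3/4$ it is not aborted and its gap is at most eight times this bound. Together with (14), this completes the proof. ∎

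**Corollary 1 (Projections needed for the canonical rate)** Fix a sufficiently large constant $A$. For every $r\in[0,D]$, the least $K$ with $\varepsilon^*(M,K,r)\le AGD/\sqrt M$ is of order

$$1+\min\left\{M,\ \frac{LD}G\sqrt M,\ \sqrt M+\frac{D^2}{r^2}\right\}.$$

*Proof.* Necessity follows from Theorem 2. Sufficiency of the first two entries follows from (14). For the third, take $K$ to be a large constant multiple of it. Then $r\ge D/\sqrt K\ge C_0D\log(2K)/K$, and Theorem 3 applies. ∎

**Corollary 2 (Exchange rate)** Let $L=\infty$, $\varepsilon\le GD/2$ and $r\ge(\varepsilon/G)\log(GD/\varepsilon)$. Suppose $M\ge A'G^2D^2/\varepsilon^2$ for a sufficiently large universal $A'$. Then the least $K$ with $\varepsilon^*(M,K,r)\le\varepsilon$ is of order

$$\frac{GD}\varepsilon+\frac{G^2D^4}{M\varepsilon^2r^2}.$$

*Proof.* Under these hypotheses the displayed quantity is $\mathcal O(G^2D^2/\varepsilon^2)$, so Theorem 2 gives necessity. If $K$ is a large constant multiple of it, then $r\ge C_0D\log(2K)/K$, and Theorem 3 gives sufficiency. ∎

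These results have three consequences.

**(i) Feasible sampling:** When $r=0$, the bound (14) is sharp for all $M$ and $K$. The **eg-VSSA** iteration, with equal batches and a tuned steplength, is therefore optimal for (VI) among all randomized schemes. If $L$ is of order $G/D$, then order $\sqrt M$ projections are necessary for the canonical rate, for every $r\le D$.

**(ii) Two thresholds for the tolerance:** For nonsmooth maps, a tolerance $r\le DM^{-1/2}$ does not help. The canonical rate then requires a constant fraction of a projection per sample. A tolerance $r\ge DM^{-1/4}$ gives the full reduction from $M$ to $\sqrt M$ projections. Between these thresholds the cost is of order $D^2/r^2$.

**(iii) Samples can replace projections:** In the additive bound (14), no number of samples reduces the terms that depend on $K$. In Corollary 2, the required number of projections falls in inverse proportion to $M$ until it reaches $GD/\varepsilon$. When $r\ll\sqrt{\varepsilon D/G}$, no scheme attains the smallest sample count and the smallest projection count together. Table 1 gives examples.

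Table 1: Optimal orders for accuracy $\varepsilon$, with $G=D=1$ and $L=\infty$.

| Tolerance $r$ | Samples $M$ | Projections from (14) | Optimal projections |
|---|---|---|---|
| $0$ | $\varepsilon^{-2}$ or more | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\varepsilon^{3/4}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |
| $\varepsilon^{3/4}$ | $\varepsilon^{-9/4}$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/4}$ |
| $\varepsilon^{3/4}$ | $\varepsilon^{-5/2}$ or more | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| $\varepsilon^{1/2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

## 5 CONCLUDING REMARKS

We have determined, for every sampling radius $r\le D$, how many projections are needed to solve monotone stochastic variational inequalities at the canonical rate. We have also identified a regime in which accuracy is governed by the product of the two budgets. Exit-time sample sizes attain that trade-off, and bilinear games show that it cannot be improved.

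The results have three limits. First, we have not determined $\varepsilon^*$ in the window $D/\sqrt M<r<C_0D\log(2K)/K$. Theorem 2 and (14) remain valid there, and they differ by at most a logarithmic factor when $K\ge\sqrt M$. Second, the lower bounds use a dimension polynomial in $M$, so they do not restrict low-dimensional methods. Third, the hard maps are not gradients, so the lower bounds do not restrict methods designed specifically for minimization.
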